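# Sharp Limits on the Gain of Safe-Optimal Control When Giving Up Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constrained control minimizes the expected cost of all trajectories while keeping the probability of an unsafe trajectory below $\delta$. The safe-optimal formulation of Schmid et al. charges only a selection of the safe trajectories. We determine how much this can gain in Markov decision processes with horizon $N$, bounded non-negative costs and a cost-free way of giving up, such as the zero input under an actuation cost. On a logarithmic risk axis, the safe-optimal Pareto front lies above an exponential moving average of the standard front with time constant $N/(N+1)$. Hence the standard problem matches the safe-optimal cost once $\delta$ is multiplied by $1+N(1-\delta^{1/N})$, and the geometric mean of the required factor over cost budgets is at most $e^{N/(N+1)}$. If an optimal standard policy sometimes gives up at the outset and then surely fails, no feasible policy lowers its mean cost of safe trajectories by more than the fraction $N\delta(1-\delta^{1/N})/(1-\delta)$. A scalar linear system shows that these constants are sharp for every $N$. The unicycle of Schmid et al., placed between a wall and a target, attains the bound on the fronts in the limit of small noise and long horizon. For unrestricted horizons, we characterize all possible pairs of fronts up to uniform approximation.

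## I. Introduction

A delivery robot should arrive with high probability and use little energy. Joint chance constrained (JCC) control expresses this by minimizing the expected cost subject to a lower bound on the probability that the whole trajectory is safe [2], [3]. The objective counts failed trajectories too, so it rewards cheap failures. An optimal controller may toss a coin and leave the robot at the depot.

Schmid et al. [1] address this with *safe-optimal control*, which charges only selected safe trajectories. They solve the problem by adding the accumulated cost to the state. At safety level $0.6$, their dynamic programming policies lower the mean cost of safe trajectories by between 1% and 24% [1, Table II]. They also observe a linear Pareto front for the standard problem, caused by the coin toss [1, Fig. 4]. This leaves open how large the gain can be, and whether another formulation could gain much more.

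The choice between charging all trajectories and charging successful ones also appears in planning with dead ends [4], [5] and in the verification of partial and conditional expectations [6]. Roche et al. [7] minimize the cost conditioned on success under a constraint on the success probability. These works concern formulations, algorithms and complexity. We know of no sharp comparison between the optimal values of the two kinds of problem.

We give such a comparison for systems with bounded non-negative costs in which the controller can give up for free. Our contributions are as follows:

- We bound the safe-optimal front from below in terms of the standard front and the horizon. The bound extends to systems in which giving up has a cost.
- We derive sharp exchange rates between the two problems. We also show that the value and multiplier of the standard problem limit the gain of *any* feasible policy on safe trajectories.
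- We characterize, up to uniform approximation, the pairs of fronts that occur when the horizon is unrestricted.
- We show that a scalar linear system attains the lower bound at every horizon, and that the unicycle of [1] attains it in a small-noise, long-horizon limit.

The main step converts a safe-optimal solution into a family of standard policies, each of which gives up when the conditional probability of not being selected crosses a threshold. This reduces the comparison to the maximum of a bounded martingale. The maximal inequality we use is not new in substance. It is a variant of results of Hill and Kertz [8] and Cox and Kemperman [9], whose horizon-free form goes back to Blackwell and Dubins [10]. We include a short proof in the pathwise style of [11]. Our characterization of fronts uses cost truncation, which is familiar from restart strategies [12]. For a linear front and unrestricted horizon, that argument parallels the comparison of ageing life distributions with the exponential law [13].

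**Outline.** Section II defines the two fronts. Section III states the bounds and the characterization, Section IV gives the extremal systems, and Section V concludes. Longer proofs are in the Appendix.

**Notation.** We write $[N]=\{0,\dots,N\}$ and $t^+=\max(t,0)$. For a convex function $f$, $f'$ is the left derivative. An infimum over the empty set is $+\infty$.

## II. Preliminaries and Problem Formulation

**Markov Decision Process.** We consider a Markov decision process (MDP) with Borel state and input spaces and horizon $N\ge1$. The initial state is observed and may be random. The costs $\ell_0,\dots,\ell_N$ are measurable, bounded and non-negative, and
$$L=\ell_N(x_N)+\sum_{k=0}^{N-1}\ell_k(x_k,u_k).$$
The history up to time $k$ is $h_k=(x_0,u_0,\dots,x_k)$. A measurable set of histories $h_N$ is declared *safe*. This covers invariance and reach-avoid specifications.

A policy $\pi$ draws $u_k$ from a distribution that depends on $h_k$. We call $\mathbb P^\pi(\text{safe})$ its safety and the complementary probability its risk. Throughout, $\delta=1-\alpha$.

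**The Two Pareto Fronts.** The standard JCC problem has value
$$C(\alpha)=\inf_\pi\big\{\mathbb E^\pi[L]:\ \mathbb P^\pi(\text{safe})\ge\alpha\big\}.\tag{1}$$
The safe-optimal problem of [1] also optimizes a measurable weight $a(h_N)\in[0,1]$ and has value
$$S(\alpha)=\inf_{\pi,a}\big\{\mathbb E^\pi[aL]:\ \mathbb E^\pi[a\mathbf 1_{\text{safe}}]\ge\alpha\big\}.\tag{2}$$
For $\alpha\le0$ the constraints are vacuous, so both fronts are constant there.

Letting policies and weights use private random variables changes neither value. Indeed, one can replace the rule for $u_k$ by the conditional law of $u_k$ given $h_k$, and the weight by its conditional mean given $h_N$. In particular, policies can be mixed, so $C$ and $S$ are convex and non-decreasing.

We may also replace a feasible weight by a random *selection* $A\in\{0,1\}$ that equals one with probability $\alpha a\mathbf 1_{\text{safe}}/\mathbb E[a\mathbf 1_{\text{safe}}]$. Selected trajectories are then safe, $\mathbb P(A=1)=\alpha$, and $\mathbb E[AL]\le\mathbb E[aL]$.

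**Giving Up.** A *fallback of cost $\kappa$* is a Markov policy whose expected remaining cost is at most $\kappa$ from every state at every time $k\in[N]$. It need not be safe. Since the costs are bounded, every MDP has a fallback for some finite $\kappa$. Most of our results concern the following case.

**Assumption 1.** There is a fallback of cost $\kappa=0$.

This holds if there is no terminal cost and some input is free. An example is the unicycle model of [1], whose stage cost is the speed.

**Problem Formulation.** Taking $a=1$ gives $S\le C$. We ask how far below $C$ the front $S$ can lie. The answer also limits every other formulation, because
$$\mathbb E^\pi[L\mid\text{safe}]\ge S(\alpha)/\alpha\quad\text{whenever }\mathbb P^\pi(\text{safe})\ge\alpha>0.\tag{3}$$
To see this, take $a=\alpha\mathbf 1_{\text{safe}}/\mathbb P^\pi(\text{safe})$ in (2).

## III. Methodology

### A. A Lower Bound on the Safe-Optimal Front

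For $\delta\in(0,1)$ define
$$\tau=\frac N{N+1},\qquad \delta_N=\delta\big(1+N(1-\delta^{1/N})\big)\le\delta\Big(1+\ln\frac1\delta\Big).$$

**Theorem III.1 (Front Bound).** If the MDP has horizon $N$ and a fallback of cost $\kappa$, then for every $\delta\in(0,1)$,
$$S(1-\delta)\ \ge\ \int_0^1C\big(1-\delta v^{-\tau}\big)\,dv-\kappa\delta_N.\tag{4}$$
For every $N$ and $\kappa$, there is an MDP that attains equality at all $\delta$ simultaneously.

The inequality is proved in Appendix A and the equality in Section IV-A.

If $v$ is uniform, then $X=-\tau\ln v$ is exponential with mean $\tau$. Under Assumption 1, (4) therefore reads
$$S(1-e^{-r})\ \ge\ \mathbb E\big[C(1-e^{-(r-X)})\big].\tag{5}$$
On the axis $r=\ln(1/\delta)$, the right side is an exponential moving average of the standard front.

We will repeatedly use the identity
$$\int_0^1(y-\delta v^{-\tau})^+dv=y-\delta-N\delta\big(1-(\delta/y)^{1/N}\big),\qquad y\ge\delta.\tag{6}$$
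For $y=1$ it gives $\int_0^1\min(1,\delta v^{-\tau})\,dv=\delta_N$.

### B. Exchange Rates between Cost and Risk

For a cost budget $b\ge0$, let
$$\delta_C(b)=\inf\{\delta\in[0,1]:C(1-\delta)\le b\},$$
and define $\delta_S(b)$ likewise. The ratio $\delta_C(b)/\delta_S(b)\ge1$ is the extra risk that the standard problem needs to meet the same budget.

**Corollary III.2 (Exchange Rates).** Let Assumption 1 hold and let $\delta\in(0,1)$.

(a) $C(1-\delta_N)\le S(1-\delta)\le C(1-\delta)$.

(b) For every $d\in(0,1)$,
$$C(1-K\delta)\le\frac{S(1-\delta)}{1-d},\qquad K=\frac{(N+1)(1-d^{1/(N+1)})}{1-d}\le\frac{\ln(1/d)}{1-d}.$$

(c) For every $B>0$ with $\delta_S(B)>0$,
$$\exp\Big(\frac1B\int_0^B\ln\frac{\delta_C(b)}{\delta_S(b)}\,db\Big)\le e^{N/(N+1)}.$$

The proof is in Appendix B. Part (a) allows a logarithmic factor at an individual budget, whereas (c) shows that the factor is below $e$ on geometric average. With $d=0.1$, part (b) says that a risk of $2.56\,\delta$ brings the standard cost within a factor $10/9$ of the safe-optimal cost, for every $\delta$ and $N$.

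### C. The Cost of Safe Trajectories at Equal Risk

At equal risk, the ratio $S/C$ can be arbitrarily small (Section IV-A). It is nevertheless controlled by quantities that a Lagrangian solver for (1) already computes. Call $\lambda$ a *multiplier* at $\alpha$ if $C(\beta)\ge C(\alpha)+\lambda(\beta-\alpha)$ for all $\beta\in[0,1]$. Define
$$G_N(\rho)=\frac{N\rho(1-\rho^{1/N})}{1-\rho}\le\frac{\rho\ln(1/\rho)}{1-\rho}.$$

**Corollary III.3 (Largest Possible Gain).** Let Assumption 1 hold. Let $\pi^\star$ be optimal for (1) at $\alpha\in(0,1)$, with $C(\alpha)>0$.

(a) Let $\lambda$ be a multiplier at $\alpha$ and set $\rho=\lambda\delta/(\lambda\delta+C(\alpha))$. Then $S(\alpha)\ge(1-G_N(\rho))\,C(\alpha)$, and every policy $\pi$ with safety at least $\alpha$ satisfies
$$\mathbb E^\pi[L\mid\text{safe}]\ \ge\ \big(1-G_N(\rho)\big)\,\mathbb E^{\pi^\star}[L\mid\text{safe}].\tag{7}$$

(b) Suppose $\pi^\star$ is a mixture that picks the fallback with positive probability, independently of $x_0$. If the fallback alone has safety $p_0<\alpha$, then the conclusions of (a) hold with $\rho=\delta/(1-p_0)$.

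The proof is in Appendix B. Part (b) is the situation that motivates [1], and Table I evaluates it for $p_0=0$. In that case, simply deleting the fallback from the mixture raises the safety and leaves the mean cost of safe trajectories unchanged. At $N=15$ and $\alpha=0.99$, no feasible policy improves on this repair by more than about 4%.

**Table I.** The largest possible relative reduction $G_N(\delta)$ in the mean cost of safe trajectories, under Corollary III.3(b) with $p_0=0$.

| Safety $\alpha$ | $N=1$ | $N=15$ | $N\to\infty$ |
|---|---|---|---|
| 0.6 | 40% | 59.3% | 61.1% |
| 0.9 | 10% | 23.7% | 25.6% |
| 0.99 | 1% | 4.01% | 4.65% |
| 0.999 | 0.1% | 0.554% | 0.691% |

These bounds do not depend on the range of the costs. If $L\le L_{\max}$, the elementary bound $C(\alpha)-S(\alpha)\le\delta L_{\max}$ also holds, and it is stronger when $L_{\max}$ is small.

### D. Attainable Pairs of Pareto Fronts

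When the horizon is unrestricted, one differential inequality describes every relation between the two fronts beyond convexity and $S\le C$.

**Theorem III.4 (Pairs of Fronts).** Let $\bar\alpha\in(0,1)$ and let $s,c:[0,\bar\alpha]\to[0,\infty)$ be continuous. The following are equivalent.

1. The pair $(s,c)$ is a uniform limit on $[0,\bar\alpha]$ of fronts $(S,C)$ of MDPs that satisfy Assumption 1, with arbitrary horizons.
2. Both functions are convex, $s(0)=c(0)=0$, and
$$s(\alpha)\le c(\alpha)\le s(\alpha)+(1-\alpha)s'(\alpha)\qquad\text{on }(0,\bar\alpha).\tag{8}$$

MDPs with finitely many states and inputs suffice in statement 1.

The proof is in Appendix C. Given any such $c$, extend it by zero to negative arguments and put
$$s(\alpha)=\int_0^1c(1-\delta/v)\,dv=(1-\alpha)\int_0^\alpha\frac{c(\beta)}{(1-\beta)^2}\,d\beta.$$
Then $s\le c$ and $s+(1-\alpha)s'=c$. Moreover $s''=c'/(1-\alpha)\ge0$ almost everywhere, so this pair satisfies statement 2. The horizon-free form of (4), with $\tau=1$ and $\kappa=0$, is therefore sharp in the limit for *every* standard front.

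The theorem also admits $s=c$, where nothing is gained. It even admits $s(\alpha)=\alpha$ with $c(\alpha)=\alpha+(1-\bar\alpha)\alpha^2$. Here the safe-optimal front is linear and the standard front is strictly convex, which reverses the pattern observed in [1].

## IV. Extremal Examples

### A. A Scalar Linear System

Let
$$x_{k+1}=u_k+w_k,\qquad u_k\in[0,1],\qquad L=\sum_{k=0}^{N-1}u_k,$$
with independent disturbances uniform on $[0,1]$. The target $[1,\infty)$ is absorbing, and a trajectory is safe if it reaches the target. Let $x_0=0$ with probability $y\in(0,1]$ and $x_0=1$ otherwise. The choice $y=1$ gives a deterministic initial state, as in [1].

**Proposition IV.1.** For every $N\ge1$ and $\delta\in(0,y)$,
$$C(1-\delta)=y-\delta,\qquad S(1-\delta)=y-\delta-N\delta\big(1-(\delta/y)^{1/N}\big).$$
Both fronts vanish for $\delta\ge y$, and (4) holds with equality for $\kappa=0$.

*Proof.* From outside the target, the input $u$ reaches it with probability $u$. Hence
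$$\mathbb P(\text{safe})\le1-y+\mathbb E[L].$$
Applying $u_0=1$ at $x_0=0$ with a suitable probability, and zero inputs otherwise, attains equality. This determines $C$.

Now put $z=(\delta/y)^{1/N}$ and apply $u_k=1-z$ until the target is reached. The risk is $yz^N=\delta$, and
$$\mathbb E[L\mathbf 1_{\text{safe}}]=y(1-z)\sum_{k=0}^{N-1}(z^k-z^N)=y-\delta-N\delta(1-z).$$
By (6), this equals the lower bound (4). ∎

This system shows that the constants in Section III are sharp.

**Exchange Rates.** For $y=1$ we have $C(\alpha)=\alpha$ and $S(1-\delta)=1-\delta_N$. Thus $\delta_N$ cannot be decreased in Corollary III.2(a). Part (b) holds with equality whenever $\delta\le d^\tau$, by taking $y=\delta d^{-\tau}$. For part (c), take $y=1$ and let $B\uparrow1$. By (12) in Appendix B, the integral over budgets tends to
$$\int_0^1(\delta_N-\delta)\frac{d\delta}{\delta}=\frac N{N+1}.$$

**Cost of Safe Trajectories.** Here $\lambda=1$ is a multiplier and $\rho=\delta/y$. The ratio $S/C=1-G_N(\rho)$ tends to zero as $y\downarrow\delta$.

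To remove ties in (1), change the stage cost to $u+\varepsilon u(1-u)$ with $\varepsilon>0$. The front $C$ is unchanged. Every optimal standard policy now has safety exactly $\alpha$ and uses only the inputs $0$ and $1$. Its unsafe trajectories never actuate, so its mean cost of safe trajectories is $C(\alpha)/\alpha$. The constant input $1-z$ achieves $(1+\varepsilon z)(1-G_N(\rho))$ times this value. Letting $\varepsilon\downarrow0$ shows that (7) is sharp. For $y=1$, Corollary III.3(b) applies with $p_0=0$, so Table I is sharp as well.

**Costly Fallback.** Take $y=1$, the stage cost $(1+\kappa)u$, and a terminal cost $\kappa$ outside the target. The zero input is a fallback of cost $\kappa$. We get $C(\alpha)=\kappa+\alpha^+$ and $S(1-\delta)=(1+\kappa)(1-\delta_N)$, which gives equality in (4).

### B. The Unicycle between a Wall and a Target

Consider the unicycle of [1] in the plane,
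$$x_{k+1}=x_k+u_{1,k}\begin{bmatrix}\cos(u_{2,k}+w_{2,k})\\ \sin(u_{2,k}+w_{2,k})\end{bmatrix}+w_{1,k},\qquad L=\sum_{k=0}^{N-1}u_{1,k},$$
with speed $u_{1,k}\in[0,3]$. The disturbances $w_{1,k}\sim\mathcal N(0,\sigma^2I)$ and $w_{2,k}\sim\mathcal N(0,\varsigma^2)$ are independent, and $\varsigma\le\sigma$.

Write $\xi_k$ for the first coordinate of $x_k$. The wall $\{\xi<0\}$ and the target $\{\xi\ge1\}$ are absorbing, and a trajectory is safe if it reaches the target. The robot starts at $\xi_0=1-y$, where $y\in(0,1]$.

**Theorem IV.2 (The Unicycle Is Asymptotically Extremal).** There are horizons $N_0(\sigma)$ such that, as $\sigma\to0$ with $N\ge N_0(\sigma)$,
$$C(1-\delta)\to y-\delta,\qquad S(1-\delta)\to y-\delta-\delta\ln(y/\delta)$$
for every $\delta\in(0,y)$.

The proof is in Appendix D. These are the fronts of Proposition IV.1 as $N\to\infty$, so they give equality in the horizon-free form of (4). Restricting attention to this vehicle model, even with a single straight wall, does not improve that bound.

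To see the mechanism, take $y=1$. Driving straight to the target costs one. Alternatively, the robot can drift with the noise and push only when it is about to touch the wall. Its total actuation then behaves like the local time of reflected Brownian motion at a first passage, which is exponentially distributed [14], here with mean one. The standard problem is asymptotically indifferent between the two strategies. The safe-optimal problem prefers the second because it can discard the exponential tail.

## V. Conclusion & Outlook

For bounded non-negative costs and a free fallback, the standard Pareto front confines the safe-optimal front to a band that cannot be narrowed in general. Disregarding the cost of unsafe and unselected trajectories is worth at most a logarithmic factor in risk at any one budget, and less than a factor $e$ on geometric average. When the standard policy gives up at the outset, Corollary III.3 limits the gain on safe trajectories for every alternative formulation.

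These results concern costs. They do not diminish the behavioural reasons for preferring (2), since our comparison policies give up on purpose. Two questions remain open: which pairs of fronts occur at a fixed horizon, and how large the gain can be for the unicycle at the horizon and noise level used in [1].

## Appendix

### A. Proof of Theorem III.1

**Lemma A.1 (cf. [8], [9]).** Let $D_0,\dots,D_N$ be a martingale in $[0,1]$ with mean $\delta$. For every $d\in(0,1]$,
$$\mathbb E\big[(\max_kD_k-d)^+\big]\le\delta(N+1)\big(1-d^{1/(N+1)}\big)=\int_d^1\delta v^{-\tau}dv.$$

*Proof.* Put $Y_{-1}=d$ and $Y_k=\max(Y_{k-1},D_k)$. Then
$$Y_k-Y_{k-1}=D_k\,(1-Y_{k-1}/Y_k),$$
because either both sides vanish or $Y_k=D_k$. The factor in parentheses is known at time $k$. Summing and using the martingale property gives
$$\mathbb E[Y_N-d]=\mathbb E\Big[D_N\sum_{k=0}^N\big(1-Y_{k-1}/Y_k\big)\Big].$$
The $N+1$ ratios $Y_{k-1}/Y_k$ have product $d/Y_N\ge d$. By the inequality of arithmetic and geometric means, their sum is at least $(N+1)d^{1/(N+1)}$. ∎

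If (2) is infeasible, (4) is trivial. Otherwise, fix a feasible policy $\pi$ and a selection $A$ with $\mathbb P(A=0)=\delta$, as in Section II. Write $\ell_k$ for the cost incurred at time $k$ under $\pi$, and define
$$D_k=\mathbb P(A=0\mid h_k,u_k)\quad(k<N),\qquad D_N=1-A,\qquad D_k^*=\max_{j\le k}D_j.$$
Then $D$ is a martingale with mean $\delta$, and $\mathbb E[\ell_k(1-D_k)]=\mathbb E[\ell_kA]$ for all $k\in[N]$. For $v\in(0,1)$ put
$$q(v)=\mathbb P(D_N^*>v)\in[\delta,1].$$

**Step 1: Threshold Policies.** Define $\pi^v$ as follows. At time $k<N$, draw $u_k$ according to $\pi$ and evaluate $D_k$. If $D_k\le v$, apply $u_k$. Otherwise, discard $u_k$ and follow the fallback from then on.

Couple the trajectories of $\pi^v$ and $\pi$ so that they agree until the switch. On $\{D_N^*\le v\}$ there is no switch and $A=1$, so $\pi^v$ has safety at least $1-q(v)$.

The policy pays $\ell_k$ as long as $D_k^*\le v$. From the first time $k\in[N]$ with $D_k>v$, its expected remaining cost is at most $\kappa$. This includes $k=N$, since the definition of a fallback implies $\ell_N\le\kappa$. Therefore
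$$C(1-q(v))\le\sum_{k=0}^N\mathbb E\big[\ell_k\mathbf 1\{D_k^*\le v\}\big]+\kappa q(v).$$
Integrate over $v$ and use $1-D_k^*\le1-D_k$ to obtain
$$\int_0^1C(1-q(v))\,dv\le\mathbb E[AL]+\kappa\int_0^1q(v)\,dv.\tag{9}$$

**Step 2: Comparison of Risks.** Fix $y\in(\delta,1]$ and choose $d$ with $\delta d^{-\tau}=y$. Since $\int_d^1q(v)\,dv=\mathbb E[(D_N^*-d)^+]$, Lemma A.1 gives
$$\int_0^1\min(y,q(v))\,dv\le yd+\int_d^1\delta v^{-\tau}dv=\int_0^1\min(y,\delta v^{-\tau})\,dv.$$
For $y=1$, this says $\int_0^1q(v)\,dv\le\delta_N$. For general $y$, subtracting both sides from $y$ yields
$$\int_0^1(y-q(v))^+dv\ge\int_0^1(y-\delta v^{-\tau})^+dv.\tag{10}$$

**Step 3: Conclusion.** The function $t\mapsto C(1-t)$ is finite, convex and non-increasing on $[\delta,\infty)$, and constant on $[1,\infty)$. Its second derivative on $(\delta,\infty)$ is thus a non-negative measure $m$ concentrated on $(\delta,1]$, and
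$$C(1-t)=C(0)+\int(y-t)^+\,m(dy),\qquad t>\delta.$$
At $t=\delta$ the same relation holds with "$\ge$", by monotone convergence. Integrating (10) against $m$ gives
$$\int_0^1C(1-q(v))\,dv\ge\int_0^1C(1-\delta v^{-\tau})\,dv.\tag{11}$$
Combine (9), (11) and $\int_0^1q\le\delta_N$. Taking the infimum over $(\pi,A)$ proves (4). ∎

### B. Proofs of Corollaries III.2 and III.3

Under Assumption 1, $C$ vanishes on $(-\infty,0]$.

**Corollary III.2(a) and (b).** We may assume that $1-\delta$ is feasible. For (a), write the integrand of (4) as $C(1-\min(1,\delta v^{-\tau}))$ and apply Jensen's inequality.

For (b), drop the non-negative contribution of $v<d$ and apply Jensen's inequality on $[d,1]$. The mean of $v^{-\tau}$ on this interval is $K$.

**Corollary III.2(c).** For $r\in\mathbb R$ put
$$c_B(r)=\min\{B,C(1-e^{-r})\},\qquad s_B(r)=\min\{B,S(1-e^{-r})\}.$$
For $b\le B$, the quantity $\ln(\delta_C(b)/\delta_S(b))$ is the length of the set of $r$ with $S(1-e^{-r})\le b<C(1-e^{-r})$. By Fubini's theorem,
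$$\int_0^B\ln\frac{\delta_C(b)}{\delta_S(b)}\,db=\int_{\mathbb R}\big(c_B(r)-s_B(r)\big)\,dr.\tag{12}$$

We have $s_B(r)\ge\mathbb E[c_B(r-X)]$. This is immediate if $r\le0$ or $s_B(r)=B$, and otherwise it follows from (5). Since $c_B$ is non-decreasing with values in $[0,B]$,
$$\int_{\mathbb R}\big(c_B(r)-c_B(r-t)\big)\,dr\le Bt\qquad\text{for all }t\ge0.$$
Hence (12) is at most $B\,\mathbb E[X]=B\tau$. ∎

**Corollary III.3(a).** The multiplier inequality at $\beta=0$ gives $\lambda\alpha\ge C(\alpha)>0$. Thus $y=\delta+C(\alpha)/\lambda$ lies in $(\delta,1]$, and $\rho=\delta/y$. The multiplier inequality and $C\ge0$ give $C(1-t)\ge\lambda(y-t)^+$ for all $t\ge0$. By (4) and (6),
$$S(\alpha)\ge\lambda\big(y-\delta-N\delta(1-\rho^{1/N})\big)=\big(1-G_N(\rho)\big)\,C(\alpha).$$
Since costs are non-negative, $\mathbb E^{\pi^\star}[L\mid\text{safe}]\le C(\alpha)/\alpha$. Together with (3), this proves (7).

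**Corollary III.3(b).** Let $\theta$ be the probability of picking the fallback. We have $\theta<1$ because $C(\alpha)>0$. The other component of the mixture has cost $C(\alpha)/(1-\theta)$ and safety at least
$$p_1=\frac{\alpha-\theta p_0}{1-\theta}>\alpha.$$
Consider the line $\beta\mapsto C(\alpha)(\beta-p_0)/(\alpha-p_0)$. The convex function $C$ is at most this line at $p_0$ and $p_1$, and equals it at the interior point $\alpha$. Hence $C$ coincides with the line on $[p_0,p_1]$. The slope $\lambda=C(\alpha)/(\alpha-p_0)$ is therefore a multiplier, and it gives $\rho=\delta/(1-p_0)$. ∎

### C. Proof of Theorem III.4

Under Assumption 1, a policy can be *truncated at $t$*: it switches to the fallback just before paying a stage cost that would take the total above $t$. Coupled with the original policy, the truncated one costs at most $\min(L,t)$. It is safe whenever the original trajectory is safe and $L\le t$.

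**Step 1: Necessity.** Consider an MDP whose fronts are finite on $[0,\bar\alpha]$. They are convex, vanish at zero and satisfy $S\le C$.

Fix $\alpha\in(0,\bar\alpha)$, $t>S'(\alpha)$ and $\varepsilon>0$. Choose a policy and a selection with $\mathbb P(A=1)=\alpha$ and $\mathbb E[AL]\le S(\alpha)+\varepsilon$. Let $\eta=\mathbb P(A=1,L>t)$. Deselecting these trajectories and using convexity gives
$$S(\alpha)-\eta S'(\alpha)\le S(\alpha-\eta)\le S(\alpha)+\varepsilon-t\eta.$$
Hence $\eta\le\varepsilon/(t-S'(\alpha))$.

Truncating at $t$ leaves safety at least $\alpha-\eta$. Since $\min(L,t)\le AL+(1-A)t$,
$$C(\alpha-\eta)\le S(\alpha)+\varepsilon+(1-\alpha)t.$$
The convex function $C$ is continuous at the interior point $\alpha$. Letting $\varepsilon\downarrow0$ and then $t\downarrow S'(\alpha)$ proves (8) for $(S,C)$.

Now pass to a uniform limit $(s,c)$. Convexity, the values at zero and $s\le c$ are preserved. Derivatives of convergent convex functions converge wherever the limit is differentiable, so (8) holds on a dense set. It extends to $(0,\bar\alpha)$ because $s'$ is left-continuous.

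**Step 2: Construction.** Let $(s,c)$ satisfy statement 2, and extend $c$ by zero to negative arguments. Both functions are non-decreasing. For $n\ge1$ put
$$\Delta=\bar\alpha/n,\qquad \beta_j=j\Delta,\qquad t_0=0,\qquad t_j=\frac{s(\beta_j)-s(\beta_{j-1})}{\Delta}.$$
The slopes $t_j$ are non-decreasing. Let $s_n$ and $c_n$ be the piecewise linear interpolants of $s$ and $c$ at the points $\beta_j$.

We build an MDP of horizon $n+1$ with absorbing, cost-free states *success* and *failure*. A trajectory is safe if it ends in success. Every other state has a free input that leads to failure, so Assumption 1 holds. At time zero, the controller chooses one of the following branches at no cost.

- *The chain.* At stage $j=1,\dots,n$, it may pay $t_j-t_{j-1}$. It then succeeds with probability $\Delta/(1-\beta_{j-1})$, and otherwise moves to the next stage. If it has not succeeded after stage $n$, it fails.
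- *Lottery $j$, for $j=1,\dots,n$.* It fails immediately with probability $1-\beta_j$. Otherwise, it may pay $c(\beta_j)/\beta_j$ to succeed.

Every policy of this finite MDP is a mixture of deterministic policies.

**Step 3: The Standard Front.** Running the chain for up to $j\ge1$ stages yields success at cost $t_i$ with probability $\Delta$, for each $i\le j$. The safety is $\beta_j$ and the expected cost is
$$s(\beta_j)+(1-\beta_j)t_j=s(\beta_{j-1})+(1-\beta_{j-1})t_j\ge c(\beta_{j-1}).$$
For $j\ge2$, the inequality follows from $t_j\ge s'(\beta_{j-1})$ and (8). For $j=1$, it follows from $c(0)=0$.

Completing lottery $j$ has safety $\beta_j$ and expected cost $c(\beta_j)$. All remaining deterministic policies have safety zero. Thus a deterministic policy with safety $\beta$ costs at least $c(\beta-\Delta)$. Jensen's inequality extends this to mixtures, while mixing lotteries and immediate failure attains $c_n$. Hence
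$$c(\alpha-\Delta)\le C(\alpha)\le c_n(\alpha).$$

**Step 4: The Safe-Optimal Front.** In the chain, selecting safe trajectories of total probability $\beta$ costs at least $s_n(\beta)\ge s(\beta)$. The full chain attains $s_n(\beta)$.

In lottery $j$, selecting probability $\beta\le\beta_j$ costs $\beta c(\beta_j)/\beta_j\ge c(\beta)\ge s(\beta)$. Jensen's inequality again covers mixtures, so
$$s(\alpha)\le S(\alpha)\le s_n(\alpha).$$
By uniform continuity, $(S,C)\to(s,c)$ uniformly as $n\to\infty$. ∎

### D. Proof of Theorem IV.2

For a standard normal variable $g$ and $r,t\ge0$, shifting the density gives
$$\mathbb P(g>r+t\mid g>r)\le e^{-t^2/2}.\tag{13}$$
Consequently, when a centred Gaussian step of standard deviation $\sigma$ crosses a level, its conditional mean overshoot is at most $\sigma\sqrt{\pi/2}<2\sigma$.

**Step 1: Lower Bounds.** Let $f(\xi)=(\xi+2\sigma)\mathbf 1\{\xi\ge0\}$. For $\mu\ge0$, the overshoot bound gives
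$$\mathbb E f(\mu+\sigma g)=\mu+2\sigma-\mathbb E\big[(\mu+\sigma g+2\sigma)\mathbf 1\{\mu+\sigma g<0\}\big]\le\mu+2\sigma.$$
Before absorption, $\xi_{k+1}\le\xi_k+u_{1,k}+\sigma g_k$, where $\sigma g_k$ is the first coordinate of $w_{1,k}$. Since $f$ is non-decreasing,
$$\mathbb E[f(\xi_{k+1})\mid h_k,u_k]\le f(\xi_k)+u_{1,k}.$$
This also holds after absorption. As $f\ge1$ on the target, every policy satisfies
$$\mathbb P(\text{safe})\le1-y+2\sigma+\mathbb E[L].$$
Thus $C(1-t)\ge(y-t)^+-2\sigma$ for all $t\ge0$. Theorem III.1 and $v^{-\tau}\le1/v$ now give
$$S(1-\delta)\ge\int_0^1(y-\delta/v)^+dv-2\sigma=y-\delta-\delta\ln(y/\delta)-2\sigma.$$

**Step 2: A Reflecting Policy.** Put $b=\sigma^{1/3}$, assume $b$ is small, and ignore the horizon for now. Whenever $0\le\xi_k<b$, *push* with heading zero and speed $2b-\xi_k$. Otherwise apply speed zero.

A *drift phase* starts at some $\xi\in[b,1)$ and lasts until the walk leaves this interval, which happens almost surely. The stopped walk is dominated by one plus its integrable overshoot, so optional stopping applies. If $p$ is the probability that the phase ends in the target, then
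$$\xi-b=\mathbb E[\xi_{\rm exit}-b]\le p\,(1-b+2\sigma)\le p.\tag{14}$$

A *round* is a push followed by a drift phase. Call it a *mishap* if a push lands farther than $b^2$ from $2b$, or if a drift phase ends below $b-b^2$. The landing error is at most $b\,w_{2,k}^2+b^3|g_k|$, and $w_{2,k}$ has standard deviation at most $b^3$. By (13), a drift phase causes a mishap with probability at most $e^{-1/(2b^2)}$. Each round, and the initial drift phase if there is one, therefore has mishap probability $o(b)$, uniformly in the past.

By (14), each round reaches the target without a mishap with conditional probability at least $b(1-o(1))$. Let $R$ count the rounds started up to arrival at the target or the first mishap. Applying (14) also to the initial phase, we get
$$\mathbb P(R>n)\le(y+b)\big(1-b(1-o(1))\big)^n,\qquad n\ge0.$$
If there is no initial phase, then $y+b>1$ and the same bound holds. Hence $\mathbb E[R]=O(1/b)$, and the probability of any mishap is $o(1)$.

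Without a mishap, the robot reaches the target and $L\le b+R(b+b^2)$. Choose $N_0(\sigma)$ so that the probability of reaching the target only after time $N_0(\sigma)$ is at most $\sigma$. For $N\ge N_0(\sigma)$, the function $F(t)=\mathbb P(\text{safe},L\le t)$ then satisfies
$$\liminf_{\sigma\to0}F(t)\ge1-ye^{-t},\qquad t>0.\tag{15}$$

**Step 3: Upper Bounds.** Fix $T>\ln(y/\delta)$. By (15), $F(T)\ge\alpha$ for small $\sigma$. Selecting the cheapest safe trajectories of total probability $\alpha$ gives
$$S(\alpha)\le\int_0^T(\alpha-F(t))^+dt.$$
The integrand is bounded, so (15) and Fatou's lemma yield
$$\limsup_{\sigma\to0}S(\alpha)\le\int_0^T(ye^{-t}-\delta)^+dt=y-\delta-\delta\ln(y/\delta).$$

Finally, truncate the reflecting policy at $T$, as in Appendix C. The resulting policy has safety at least $F(T)\ge\alpha$ and expected cost at most $\int_0^T(1-F(t))\,dt$. Hence
$$\limsup_{\sigma\to0}C(\alpha)\le y(1-e^{-T}).$$
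Letting $T\downarrow\ln(y/\delta)$ gives $y-\delta$. Both upper bounds match Step 1. ∎
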